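\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Exact Recovery for\\ Likelihood Adjusted Semidefinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood adjusted semidefinite program (LA-SDP) of Zhuang, Chen and Yang clusters Gaussian data whose components have different covariance matrices. Their main theorem gives conditions on the centers and the covariances under which it recovers the true partition. The published proof is a sketch that extends a dual certificate analysis of the isotropic case. We give a short and complete proof, based on one scalar identity and textbook Gaussian inequalities. It needs the true covariance matrix to fit each cluster best on average, whereas the earlier argument needs an inequality at every data point. The resulting theorem has explicit constants, requires less separation between the centers, and contains the sharp isotropic bound of Chen and Yang. It also relaxes the covariance condition by a factor of the order of the square root of the smallest cluster size. This matters, because the published covariance condition cannot be met if its unspecified constant is at least one.
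\end{abstract}

\section{Introduction}

The semidefinite programming (SDP) relaxation of $K$-means \citep{PW} has been analyzed in many mixture models \citep{IMPV,Royer,GV,LLLSW}. For Gaussian clusters of equal size with a common isotropic covariance matrix, it recovers the labels exactly down to the information-theoretic threshold \citep{CY}. Recently \citet{JCY} refined that result and extended it to partial recovery. When the clusters differ in shape, Euclidean distances no longer reflect the likelihood, and iterative methods that adjust for the covariances have been studied \citep{CZ,HG}.

\citet{ZCY} brought the covariances into the relaxation itself. Their likelihood adjusted SDP (LA-SDP) has one membership matrix per component, each scored in that component's own metric. Their Theorem~2 states that LA-SDP achieves exact recovery when both the centers and the covariance matrices are separated. The proof builds $K$ dual multiplier matrices, checks their signs through two separation lemmas, and expands a quadratic form into five families of terms. It is given as a sketch that follows \citet{CY}, and we know of no other proof.

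\medskip\noindent{\bf Our contributions.}
We prove this theorem by comparing each feasible point directly with the truth. The identity
\begin{equation}\label{eq:scalar}
s+x+y=\frac{(s+x)(s+y)}{s}-\frac{xy}{s}
\end{equation}
turns each block of the cost matrix into a rank-one product and a remainder. Rank-one blocks go back to \citet{IMPV} and also appear in \citet{ZCY}. Two changes in how they are used shorten the proof.

First, on a diagonal block the product is positive semidefinite as soon as $s>0$, so the signs of its entries need not be checked. One inequality per block replaces one per data point.

Second, on an off-diagonal block we keep the terms that compare covariances out of the product. Its factors are then exactly Gaussian given the sample centroids, and the remainder is bounded by chi-square variables, with no cross terms.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and relates the argument to earlier ones, and Section~\ref{sec:disc} discusses its limits. All proofs are in the appendix. They use no result from the clustering literature.

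\section{Model-based clustering: the LA-SDP formulation}\label{sec:model}

Let $G_1,\dots,G_K$ be a partition of $[n]$ into $K\ge2$ nonempty clusters of sizes $n_1,\dots,n_K$. We observe independent vectors $X_i\sim N(\mu_a,\Sigma_a)$ in $\R^p$, for $i\in G_a$, where the matrices $\Sigma_a\succ0$ are known. Write $\langle x,y\rangle_k=x^\top\Sigma_k^{-1}y$ and $\|x\|_k^2=\langle x,x\rangle_k$. A vector norm without a subscript is Euclidean, and $|\Sigma|$ is a determinant. With
\[
(A_k)_{ij}=-\log|\Sigma_k|-\tfrac12\|X_i-X_j\|_k^2,
\]
LA-SDP is the following program in symmetric $n\times n$ matrices $Z_1,\dots,Z_K$:
\begin{equation}\label{eq:sdp}
\max\ \sum_k\langle A_k,Z_k\rangle
\quad\text{subject to}\quad
Z_k\succeq0,\quad Z_k\ge0,\quad \sum_k\tr Z_k=K,\quad \sum_kZ_k\one=\one .
\end{equation}
Here $Z_k\ge0$ is meant entrywise. The true partition gives the feasible point $Z_k^*=n_k^{-1}\one_{G_k}\one_{G_k}^\top$, and $Z^*=\sum_kZ_k^*$ is an orthogonal projection. \emph{Exact recovery} means that every maximizer satisfies $\sum_kZ_k=Z^*$.

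We use the parameters of \citet{ZCY}. Put $m_{ab}=2n_an_b/(n_a+n_b)$ and $B_{ka}=\Sigma_a^{1/2}\Sigma_k^{-1}\Sigma_a^{1/2}-\Id$, and let
\[
m=\min_{a\ne b}m_{ab},\qquad \underline n=\min_an_a,\qquad
\Delta^2=\min_{a\ne b}\|\mu_a-\mu_b\|_a^2,\qquad
M=\max_{k\ne a}\|\Id+B_{ka}\|_\op .
\]
Two covariance matrices are compared through
\[
\kappa_{ka}=\tr B_{ka}-\log|\Id+B_{ka}|,\qquad
D_{(k,a)}=\frac{\kappa_{ka}}{p\,\|B_{ka}\|_\op},
\]
with $D_{(k,a)}=0$ if $\Sigma_k=\Sigma_a$. Note that $\underline n\le m\le2\underline n$. The eigenvalues of $\Id+B_{ka}$ are the reciprocals of those of $\Id+B_{ak}$, so they lie in $[1/M,M]$. Hence
\begin{equation}\label{eq:M}
M^{-1}\Sigma_k\preceq\Sigma_a\preceq M\Sigma_k,\qquad
\|B_{ka}\|_\op\le M-1,\qquad
\|B_{ka}\|_F^2\le2M\kappa_{ka}.
\end{equation}
The last bound holds because $\lambda-\log(1+\lambda)=\int_0^\lambda\frac{x}{1+x}\,dx\ge\frac{\lambda^2}{2M}$ for $-1<\lambda\le M-1$.

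\section{Exact recovery for heterogeneous data}\label{sec:main}

\subsection{Separation bounds under known covariance matrices}

Given $\delta>0$, set $t=\delta\log n$, $L=(1+\delta)\log n$, $\nu=(n+Kt)/m$, and
\[
\tau=4ML+4\sqrt{M^2L^2+Lp/m},\qquad
W=(M-1)p+M\nu+M\sqrt{\nu(L+p/m)}.
\]

\begin{thm}[\bf Exact recovery with explicit constants]\label{thm:new}
Suppose that
\begin{gather}
\Delta^2\ge M\big(\tau+12(M-1)L+200W\big),\label{eq:sep}\\
D_{(k,a)}\ge\frac{6}{\sqrt{\underline n}}\Big(1+\frac Lp\Big)\quad\text{whenever }\Sigma_k\ne\Sigma_a.\label{eq:cov}
\end{gather}
Then LA-SDP achieves exact recovery with probability at least $1-3K^3n^{-\delta}$.
\end{thm}

For $M=1$, equal cluster sizes and $\delta\to0$, the quantity $\tau$ becomes the sharp threshold of \citet{CY}. The published theorem follows from Theorem~\ref{thm:new} by comparing hypotheses. It involves two more parameters $\beta,\eta\in(0,1)$ and the quantities
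\begin{align*}
R_n&=\frac{(1-\beta)^2}{(1+\delta)\log n}\cdot\frac{\sqrt{p\log n}+\log n}{\underline n},\\
E_1&=\frac{4(1+2\delta)M^{5/2}}{(1-\beta)^2\eta^2}
\left(M+\sqrt{M^2+\frac{(1-\beta)^2}{1+\delta}\frac{p}{m\log n}+C_4R_n}\right),\\
E_2&=\frac{C_5(M-1)^3M^2}{(1-\beta)(1-\eta)}\Big(\frac p{\log n}+1\Big)
+\frac{C_6K^2(1-\beta)}{\beta^2}\\
&\qquad\cdot\min\left\{\frac{n}{(M-1)^2m}\Big(1+\frac{\log p}{\log n}\Big)\frac p{\log n},\
(M-1)M^2\bigg(\sqrt{\frac{p^3}{\log n}}+\sqrt{p\log n}\bigg)\frac n{\sqrt m}\right\},
\end{align*}
where $E_2=0$ if $M=1$.

\begin{thm}[\bf The theorem of Zhuang, Chen and Yang]\label{thm:old}
Let $C_1=1/C_2=20000$, $C_4\ge0$, $C_5=100$, $C_6=5000$, $C_7=3$, and let $C_3$ be any number with
\begin{equation}\label{eq:C3}
C_3\ge\min\big\{1,\ 6(1+\delta)/\sqrt{\underline n}\,\big\}.
\end{equation}
Suppose that
\begin{equation}\label{eq:side}
\begin{gathered}
\log n\ge\max\left\{\frac{(1-\beta)^2}{\beta^2},\frac{(1-\beta)(1-\eta)K^2}{\beta^2\max\{(M-1)^2,1\}}\right\}\frac{C_1n}m,\\
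\delta\le\frac{\beta^2}{(1-\beta)^2}\frac{C_2M^{1/2}}K,\qquad
m\ge\frac{4(1+\delta)^2}{\delta^2},\qquad
\Delta^2\ge(E_1+E_2)\log n,
\end{gathered}
\end{equation}
and that
\begin{equation}\label{eq:oldcov}
\min_{k\ne a}D_{(k,a)}\ge C_3\Big(1+\frac{\log n}p+\frac pn\Big).
\end{equation}
Then LA-SDP achieves exact recovery with probability at least $1-C_7K^3n^{-\delta}$.
\end{thm}

The published statement asks only for some universal constants, so it is the case of a fixed $C_3\ge1$. The next proposition shows that this case is empty, and that the content of the theorem lies in smaller values of $C_3$.

\begin{prop}[\bf The constant in the covariance condition]\label{prop:C3}
\leavevmode
\begin{enumerate}
\item[(a)] One always has $\min_{k\ne a}D_{(k,a)}<1$. Thus \eqref{eq:oldcov} cannot hold if $C_3\ge1$.
\item[(b)] Fix $C_3\in(0,1)$ and any positive values of the other six constants. Then there are instances that satisfy \eqref{eq:side} and \eqref{eq:oldcov} and in which exact recovery fails with probability greater than $C_7K^3n^{-\delta}$.
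\end{enumerate}
\end{prop}

Theorem~\ref{thm:old} covers \emph{every} $C_3>0$, however small, once $\underline n\ge36(1+\delta)^2/C_3^2$. For fixed $\delta$, $\beta$ and $C_3$ this is automatic for large $n$, since \eqref{eq:side} forces $\underline n$ to be at least of order $n/\log n$. The instances in part~(b) have $n$ fixed and $\delta\to\infty$, so some restriction of this kind is necessary.

When $M=1$, condition \eqref{eq:oldcov} fails, while \eqref{eq:cov} imposes nothing. We show that \eqref{eq:side} alone implies \eqref{eq:sep}, even for $\eta=1$. Moreover, when $M=1$ the events in our proof do not depend on the index $k$, so the factor $3K^3$ drops to $3K^2$. The same proof therefore gives the isotropic recovery theorem of \citet[Theorem~2.1]{CY}.

\subsection{A deterministic criterion: completing the product in each block}

Let $\bar X_a$ be the sample mean of cluster $a$, and let $d_{ab}=\bar X_a-\bar X_b$. For $i\in G_a$, define
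\[
e_i=X_i-\bar X_a,\qquad f_i=\log|\Sigma_a|+\|e_i\|_a^2,\qquad
g_k(i)=\log|\Sigma_k|+\|e_i\|_k^2-f_i .
\]
Thus $g_k(i)$ is the cost of scoring the residual $e_i$ with $\Sigma_k$ in place of $\Sigma_a$. Let $\bar g_{ka}$ be its average over $G_a$, and put $s_{kaa}=2\bar g_{ka}$. Let $u_{kab}\in\R^n$ vanish outside $G_a$ and be given on $G_a$ by
\[
u_{kaa}(i)=g_k(i)-\bar g_{ka},\qquad
u_{kab}(i)=2\langle d_{ab},e_i\rangle_k\quad(b\ne a).
\]
These vectors sum to zero on every cluster, and so do the rows of $Y=(e_1,\dots,e_n)\in\R^{p\times n}$. Given positive numbers $s_{kab}=s_{kba}$ for $a\ne b$, form the symmetric matrices
\begin{equation}\label{eq:N}
N_k=2Y^\top\Sigma_k^{-1}Y+\sum_{a\ne b}\frac{u_{kab}u_{kba}^\top}{s_{kab}}
+\sum_{a:\,\Sigma_a\ne\Sigma_k}\frac{u_{kaa}u_{kaa}^\top}{s_{kaa}} .
\end{equation}
Sums over $a\ne b$ always run over ordered pairs.

\begin{lem}[\bf Deterministic criterion]\label{lem:det}
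Suppose that $s_{kaa}>0$ whenever $\Sigma_k\ne\Sigma_a$, and let $\Lambda\ge\max_k\|N_k\|_\op$. Exact recovery holds if, for all $k$, all $a\ne b$, $i\in G_a$ and $j\in G_b$,
\begin{gather}
s_{kab}+u_{kab}(i)\ge0,\tag{P1}\label{P1}\\
g_k(i)+g_k(j)+\|d_{ab}\|_k^2-s_{kab}>\Lambda/m_{ab}.\tag{P2}\label{P2}
\end{gather}
\end{lem}

The squared distance between two centroids is thus split in two. The part $s_{kab}$ absorbs the noise along the line joining them. The rest pays for the mismatch of covariances and for $N_k$.

\subsection{Connections with earlier proofs}

Lemma~\ref{lem:det} is weak duality written on the primal side, and it is a heterogeneous counterpart of the deterministic conditions of \citet{IMPV} and \citet{LLLSW}. Bounding the remainder by the mass that a feasible point places between clusters is a device from the primal analyses of \citet{BGRV}, \citet{Royer} and \citet{GV}. We take two ideas from \citet{CY}, both also used by \citet{JCY}. One is to condition on the sample centroids. The other is to cancel the term of order $p$ in $\Lambda$ against the bias of $\|d_{ab}\|_k^2$.

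On the diagonal blocks our product agrees, up to scale, with the multiplier of \citet{ZCY}. They require it to be entrywise nonnegative and so verify $g_k(i)+\bar g_{ka}\ge0$ for every $i\in G_a$. We pair it with the constraint $Z_k\succeq0$, for which $\bar g_{ka}>0$ is enough. This accounts for the factor $\underline n^{-1/2}$ in \eqref{eq:cov}. Off the diagonal, their factors contain quadratic forms in the noise and change form according to whether $k\in\{a,b\}$. Ours are linear in the residuals and have one form for all $k$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:new} allows any two covariance matrices to be equal or to differ by the margin in \eqref{eq:cov}. It does not treat distinct matrices that are closer than this, which the published theorem also excludes. We have not optimized the constants or the dependence on $M$. Like the published theorem, ours assumes known covariances and says nothing about the iterative algorithm that estimates them.

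\begin{thebibliography}{99}\small

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bunea et~al.(2016)]{BGRV}
F.~Bunea, C.~Giraud, M.~Royer and N.~Verzelen. PECOK: a convex optimization approach to variable clustering. arXiv:1606.05100, 2016.

\bibitem[J.~Chen and Yang(2026)]{JCY}
Junren Chen and Y.~Yang. Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677, 2026.

\bibitem[Chen and Yang(2021)]{CY}
Xiaohui Chen and Y.~Yang. Cutoff for exact recovery of Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 67, 2021. Numbering as in arXiv:2001.01194.

\bibitem[Chen and Zhang(2021)]{CZ}
Xin Chen and A.~Y. Zhang. Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402, 2021.

\bibitem[Davidson and Szarek(2001)]{DS}
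K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I. North-Holland, 2001.

\bibitem[Giraud and Verzelen(2018)]{GV}
C.~Giraud and N.~Verzelen. Partial recovery bounds for clustering with the relaxed $K$-means. arXiv:1807.07547, 2018.

\bibitem[Huang and Gu(2025)]{HG}
C.~Huang and Y.~Gu. Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580, 2025.

\bibitem[Iguchi et~al.(2017)]{IMPV}
T.~Iguchi, D.~G. Mixon, J.~Peterson and S.~Villar. Probably certifiably correct $k$-means clustering. \emph{Math. Program.} 165, 2017.

\bibitem[Laurent and Massart(2000)]{LM}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.

\bibitem[Li et~al.(2020)]{LLLSW}
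X.~Li, Y.~Li, S.~Ling, T.~Strohmer and K.~Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. \emph{Math. Program.} 179, 2020.

\bibitem[Peng and Wei(2007)]{PW}
J.~Peng and Y.~Wei. Approximating $K$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18, 2007.

\bibitem[Royer(2017)]{Royer}
M.~Royer. Adaptive clustering through semidefinite programming. In \emph{Advances in Neural Information Processing Systems} 30, 2017.

\bibitem[Zhuang et~al.(2023)]{ZCY}
Y.~Zhuang, X.~Chen and Y.~Yang. Likelihood adjusted semidefinite programs for clustering heterogeneous data. In \emph{Proc. 40th ICML}, PMLR 202:43326--43346, 2023. arXiv:2209.15097.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Gaussian inequalities}

We use three standard facts. Let $z$ be a standard Gaussian vector and let $x>0$. Each bound in (G1) and (G2) fails with probability at most $e^{-x}$.
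\begin{enumerate}
\item[(G1)] If $H$ is symmetric, then $z^\top Hz\le\tr H+2\|H\|_F\sqrt x+2\|H\|_\op x$. In particular, $\chi_d^2\le2d+3x$. Also $\chi_d^2\ge d-2\sqrt{dx}$. See \citet[Lemma~1]{LM} and \citet[Example~2.12]{BLM}.
\item[(G2)] If $\varphi$ is $1$-Lipschitz, then $\varphi(z)\le\E\varphi(z)+\sqrt{2x}$. If a closed set $\mathcal A$ has Gaussian measure at least $1/2$, then $\operatorname{dist}(z,\mathcal A)\le\sqrt{2x}$. See \citet[Chapters~5 and~10]{BLM}.
\item[(G3)] A $p\times n$ matrix of independent $N(0,1)$ entries has expected operator norm at most $\sqrt p+\sqrt n$. See \citet[Theorem~II.13]{DS}.
\end{enumerate}

\subsection{Proofs of the results}

\subsubsection{Proof of Lemma~\ref{lem:det}}

Put $(T_k)_{ij}=-2(A_k)_{ij}-f_i-f_j$ and $\Phi=\sum_k\langle T_k,Z_k\rangle$. By the row sum constraint, solving \eqref{eq:sdp} is the same as minimizing $\Phi$. For $i\in G_a$ and $j\in G_b$ we have $X_i-X_j=d_{ab}+e_i-e_j$, so
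\begin{equation}\label{eq:T}
(T_k)_{ij}=g_k(i)+g_k(j)+\|d_{ab}\|_k^2+2\langle d_{ab},e_i-e_j\rangle_k-2\langle e_i,e_j\rangle_k .
\end{equation}
In particular $\langle T_k,Z_a^*\rangle=2n_a\bar g_{ka}$, which is zero for $a=k$. Hence $\Phi=0$ at the truth, and $\Phi\le0$ at any optimal point $(Z_k)$. Fix such a point and let $Z=\sum_kZ_k$.

Add \eqref{eq:N} to \eqref{eq:T} and apply \eqref{eq:scalar}. With $s=s_{kab}$, this gives
\[
(T_k+N_k)_{ij}=\frac{(s+u_{kab}(i))(s+u_{kba}(j))}{s}+
\begin{cases}0,&a=b,\\ g_k(i)+g_k(j)+\|d_{ab}\|_k^2-s,&a\ne b,\end{cases}
\]
except that the entry is zero when $a=b$ and $\Sigma_a=\Sigma_k$. The diagonal blocks of $T_k+N_k$ are therefore positive semidefinite, and their inner products with the diagonal blocks of $Z_k$ are nonnegative. By \eqref{P1} and \eqref{P2}, every entry of an off-diagonal block $(a,b)$ exceeds $\Lambda/m_{ab}$.

Let $Q=\Id-Z^*$. Since $N_k=QN_kQ$ and $Z_k\succeq0$, we have $\langle N_k,Z_k\rangle\le\Lambda\tr(QZ_k)$. The block sums $z_{ab}=\one_{G_a}^\top Z\one_{G_b}$ are symmetric and satisfy $\sum_bz_{ab}=n_a$, so
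\begin{equation}\label{eq:trace}
\tr(QZ)=K-\sum_a\frac{z_{aa}}{n_a}=\sum_{a\ne b}\frac{z_{ab}}{n_a}=\sum_{a\ne b}\frac{z_{ab}}{m_{ab}} .
\end{equation}
Combining these facts,
\[
0\ge\Phi\ge\sum_k\sum_{a\ne b}\ \sum_{i\in G_a,\,j\in G_b}\Big((T_k+N_k)_{ij}-\frac\Lambda{m_{ab}}\Big)(Z_k)_{ij}.
\]
Every coefficient is positive and $Z_k\ge0$, so $Z$ is block diagonal. Its rows sum to one, which gives $ZZ^*=Z^*$. By \eqref{eq:trace}, $\tr(QZ)=0$, which gives $ZQ=0$ because $Z\succeq0$. Thus $Z=Z^*$. \qed

\subsubsection{Proof of Theorem~\ref{thm:new}}

We may assume $e^{-t}=n^{-\delta}\le1/4$, since otherwise there is nothing to prove. Note that $ne^{-L}=e^{-t}$ and $t/m\le\nu/2$. Put $r=2p+3L$, and define the bias-corrected squared distances
\[
q_{kab}=\|d_{ab}\|_k^2-\frac{2p}{Mm_{ab}} .
\]
For $i\in G_a$ let $\xi_i=\Sigma_a^{-1/2}e_i\sim N(0,(1-1/n_a)\Id)$, so that
\begin{equation}\label{eq:g}
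g_k(i)=\xi_i^\top B_{ka}\xi_i-\log|\Id+B_{ka}| .
\end{equation}

\begin{lem}[\bf Residuals and centroids]\label{lem:gauss}
Outside an event of probability $(1+K+3K^2(K-1))e^{-t}$ or less, the following hold for all $k$ and all $a\ne b$:
\begin{enumerate}
\item[(a)] $\max_i\|\xi_i\|^2\le r$;
\item[(b)] $\|\Sigma_k^{-1/2}Y\|_\op\le\sqrt M(\sqrt p+\sqrt n+\sqrt{2t})$;
\item[(c)] $q_{kab}\ge\theta^2-3\theta\sqrt{M\nu}-3W$, where $\theta=\|\mu_a-\mu_b\|_k$;
\item[(d)] $\min_iu_{kab}(i)\ge-\sqrt{8ML}\,\|d_{ab}\|_k$ and $\|u_{kab}\|^2\le4M(2n_a+3t)\|d_{ab}\|_k^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Apply (G1) with $x=L$ to each of the $n$ points.

(b) Let $\mathcal G$ have columns $\Sigma_k^{-1/2}(X_i-\E X_i)$, so that $\Sigma_k^{-1/2}Y=\mathcal GQ$. These columns are independent, with covariances at most $M\,\Id$. Adding an independent centered Gaussian matrix makes all entries i.i.d.\ $N(0,M)$. Jensen's inequality and (G3) then give $\E\|\mathcal G\|_\op\le\sqrt M(\sqrt p+\sqrt n)$. Since $\|\mathcal G\|_\op$ is a $\sqrt M$-Lipschitz function of a standard Gaussian vector, (G2) finishes the bound.

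(c) The vector $\zeta=d_{ab}-(\mu_a-\mu_b)$ is centered Gaussian. By \eqref{eq:M}, its covariance lies between $\frac2{Mm_{ab}}\Sigma_k$ and $\frac{2M}m\Sigma_k$. So (G2) and (G1) give
\[
2\langle\mu_a-\mu_b,\zeta\rangle_k\ge-4\theta\sqrt{Mt/m},\qquad
\|\zeta\|_k^2\ge\frac{2(p-2\sqrt{pt})}{Mm_{ab}} .
\]
Expand $\|d_{ab}\|_k^2$, and use $4\sqrt{t/m}\le3\sqrt\nu$ and $\sqrt{\nu p/m}\le W$.

(d) The residuals are independent of the centroids. Given the centroids, the restriction of $u_{kab}$ to $G_a$ is thus distributed as an i.i.d.\ $N(0,\sigma^2)$ sample minus its mean, where $\sigma^2\le4M\|d_{ab}\|_k^2$ by \eqref{eq:M}. Apply (G2) with $x=L$ to each entry, and (G1) to $\|u_{kab}\|^2\sim\sigma^2\chi^2_{n_a-1}$.

In units of $e^{-t}$, the four parts fail with probability at most $1$, $K$, $2K\binom K2$ and $2K^2(K-1)$.
\end{proof}

\begin{lem}[\bf Diagonal blocks]\label{lem:diag}
Assume \eqref{eq:cov}, and fix $k,a$ with $\Sigma_k\ne\Sigma_a$. Outside an event of probability $2e^{-t}$ or less, the bound in Lemma~\ref{lem:gauss}(a) implies that $s_{kaa}>0$ and $\|u_{kaa}\|^2/s_{kaa}\le32mW$.
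\end{lem}

\begin{proof}
Write $B=B_{ka}$ and $\kappa=\kappa_{ka}$. Condition \eqref{eq:cov} gives $\kappa\ge2r\|B\|_\op/\sqrt{\underline n}$. We have $\xi_i=z_i-\bar z$, where $z=(z_i)_{i\in G_a}$ is standard Gaussian. So $\sum_{i\in G_a}\xi_i^\top B\xi_i$ is a quadratic form in $z$ with matrix $(\Id-\one\one^\top/n_a)\otimes B$. By \eqref{eq:g} and (G1) applied to the negative of this matrix,
\[
\bar g_{ka}\ge\kappa-\|B\|_\op\Big(\frac p{n_a}+2\sqrt{\frac{pt}{n_a}}+\frac{2t}{n_a}\Big)
\ge\kappa-\frac{r\|B\|_\op}{\sqrt{n_a}}\ge\frac\kappa2 .
\]
Hence $s_{kaa}\ge\kappa>0$.

Next let $\psi(z)=(\xi_i^\top B\xi_i-\E\,\xi_i^\top B\xi_i)_{i\in G_a}$. Subtracting the average of its entries gives $u_{kaa}$, so $\|u_{kaa}\|\le\|\psi\|$. Also $\E\|\psi\|^2\le2n_a\|B\|_F^2$. The set $\mathcal C=\{z:\max_{i\in G_a}\|\xi_i\|^2\le r\}$ has measure at least $3/4$. On this set $\psi$ is $2\sqrt r\|B\|_\op$-Lipschitz, because $x^\top Bx-y^\top By=(x+y)^\top B(x-y)$ and $z\mapsto(\xi_i)$ is an orthogonal projection. By Markov's inequality, $\mathcal A=\mathcal C\cap\{\|\psi\|^2\le8n_a\|B\|_F^2\}$ has measure at least $1/2$. By (G2) we may assume that $z$ is within $\sqrt{2t}$ of $\mathcal A$. If also $z\in\mathcal C$, then $\|\psi\|\le\sqrt{8n_a}\|B\|_F+\sqrt{8rt}\|B\|_\op$. Using \eqref{eq:M} and the lower bound on $\kappa$,
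\[
\frac{\|u_{kaa}\|^2}{s_{kaa}}\le\frac{16n_a\|B\|_F^2+16rt\|B\|_\op^2}{\kappa}
\le32Mn_a+8Mt\sqrt{\underline n}\le32mW .
\]
The last step uses $n_a\le m\nu$ and $t\sqrt{\underline n}\le t\sqrt m\le m\sqrt{\nu L}$.
\end{proof}

The conclusions of both lemmas hold for all indices with probability at least $1-3K^3e^{-t}$, since $1+K+3K^2(K-1)+2K(K-1)\le3K^3$. On this event we verify Lemma~\ref{lem:det} with
\[
s_{kab}=\frac{q_{kab}+\tau}2\quad(a\ne b),\qquad \Lambda=\frac{2p}M+63mW .
\]
We abbreviate $q=q_{kab}$ and $s=s_{kab}$.

\medskip\noindent{\bf The size of $q$.}
Let $\theta_0^2=\tau+12(M-1)L+200W$. By \eqref{eq:M} and \eqref{eq:sep}, $\theta^2\ge\Delta^2/M\ge\theta_0^2$. The bound in Lemma~\ref{lem:gauss}(c) increases with $\theta$ in this range. Since $\tau\le10M(L+p/m)$, we have $M\nu\theta_0^2\le222W^2\le(15W)^2$. Therefore
\begin{equation}\label{eq:q}
q\ge\theta_0^2-48W\ge\tau+12(M-1)L+150W .
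\end{equation}

\noindent{\bf Condition \eqref{P1}.}
The number $\tau$ solves $\tau^2=8ML\tau+16Lp/m$. As $q\ge\tau$,
\[
8ML\|d_{ab}\|_k^2\le8MLq+\frac{16Lp}m\le q\tau\le s^2 .
\]
So \eqref{P1} follows from Lemma~\ref{lem:gauss}(d).

\medskip\noindent{\bf The norm of $N_k$.}
By Lemma~\ref{lem:gauss}(b) and $M-1/M\le2(M-1)$, the first term of \eqref{eq:N} has norm at most
\[
2M\big(\sqrt p+\sqrt{2m\nu}\big)^2\le\frac{2p}M+6mW .
\]
For the second term, $s\ge q/2$ and \eqref{eq:q} give $\|d_{ab}\|_k^2/s\le2+4p/(mq)\le2+p/(12mW)$. By Lemma~\ref{lem:gauss}(d),
\[
\frac{\|u_{kab}\|^2}{s_{kab}}\le c_a:=4M(2n_a+3t)\Big(2+\frac p{12mW}\Big).
\]
The summands occupy distinct blocks, and block $(a,b)$ has squared Frobenius norm at most $c_ac_b$. So the second term has norm at most $\sum_ac_a\le24mM\nu+M\nu p/W\le25mW$. The third term is block diagonal and has norm at most $32mW$ by Lemma~\ref{lem:diag}. Hence $\|N_k\|_\op\le\Lambda$.

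\medskip\noindent{\bf Condition \eqref{P2}.}
By \eqref{eq:M}, \eqref{eq:g} and Lemma~\ref{lem:gauss}(a), $g_k(i)\ge-(M-1)(r+p)\ge-3(M-1)L-3W$ for every $i$. With \eqref{eq:q}, this gives
\[
g_k(i)+g_k(j)+\|d_{ab}\|_k^2-s-\frac\Lambda{m_{ab}}
\ge\frac{q-\tau}2-6(M-1)L-69W\ge6W>0 .
\]
Lemma~\ref{lem:det} now yields exact recovery. \qed

\subsubsection{Proof of Theorem~\ref{thm:old}}

If $C_3\ge6(1+\delta)/\sqrt{\underline n}$, then \eqref{eq:oldcov} implies \eqref{eq:cov}. Otherwise \eqref{eq:C3} gives $C_3\ge1$, and \eqref{eq:oldcov} is impossible by Proposition~\ref{prop:C3}(a). It remains to show that \eqref{eq:side} implies \eqref{eq:sep}. Let
\[
\rho=\frac\beta{1-\beta},\qquad S=M^{3/2}\Big(\rho^2ML+\rho\sqrt{L^2+Lp/m}\Big).
\]
The first two inequalities in \eqref{eq:side} give $\nu\le(1/C_1+C_2)\rho^2ML=10^{-4}\rho^2ML$. Hence $200W\le200(M-1)p+2S$. Since $1/(1-\beta)=1+\rho$,
\[
\frac{E_1\log n}M\ge4M^{3/2}\Big((1+\rho)^2ML+(1+\rho)\sqrt{M^2L^2+Lp/m}\Big)\ge M^{3/2}\tau+4S .
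\]
Also $M^{3/2}\tau\ge\tau+12(M-1)L$, because $\tau\ge8L$. So it suffices to prove
\begin{equation}\label{eq:last}
2S+\frac{E_2\log n}M\ge200(M-1)p .
\end{equation}
This is clear if $M=1$. For $M>1$, the bounds $n\ge m>4$ give $E_2\log n/M\ge U+\min\{V_1,V_2\}$, where
\[
U=\frac{C_5M(M-1)^3p}{1-\beta},\qquad
V_1=\frac{C_6(1-\beta)p}{M(M-1)^2},\qquad
V_2=\frac{C_6(M-1)\sqrt{p^3m}}\rho .
\]
If $M\ge2$, then $U\ge200(M-1)p$. If $M<2$, we use $S\ge\rho\sqrt{p/m}$. Both products $UV_1$ and $2SV_2$ are at least $10^4(M-1)p^2\ge(100(M-1)p)^2$. So both sums $U+V_1$ and $2S+V_2$ are at least $200(M-1)p$. This proves \eqref{eq:last}. \qed

\subsubsection{Proof of Proposition~\ref{prop:C3}}

Let $\phi(x)=x-1-\log x$.

(a) If $M=1$, every $D_{(k,a)}$ is zero. Otherwise take a pair that attains $M$, so that $\|B_{ka}\|_\op=M-1$. The convex function $\phi$ is less than $M-1$ at both $1/M$ and $M$, hence at every eigenvalue of $\Id+B_{ka}$. Thus $\kappa_{ka}<p(M-1)$.

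(b) This part is not used in the proofs above. Take $K=2$, $n_1=n_2=n/2$, $p=\lceil\sqrt n\rceil$, $\Sigma_1=M\,\Id$ and $\Sigma_2=\Id$. As $M\to\infty$,
\[
D_{(2,1)}=\frac{\phi(M)}{M-1}\to1,\qquad D_{(1,2)}=\frac{\phi(1/M)}{1-1/M}\to\infty .
\]
So we can fix $M$ and an even $n\ge10$ for which \eqref{eq:oldcov} holds. Now let $\delta\to\infty$, with $\eta=1/2$, $\beta^2/(1-\beta)^2=2\delta/C_2$ and $\Delta^2=(E_1+E_2)\log n=O(\delta^2)$. Then \eqref{eq:side} holds for large $\delta$. Below, $c$ and $C$ denote positive numbers that do not depend on $\delta$.

Put $\varepsilon=\delta^{-3}$, $u=u_{211}$ and $\Gamma_a=\sum_{i\in G_a}\|\xi_i\|^2$. By \eqref{eq:g},
\[
\bar g_{21}=(M-1)\Gamma_1/n_1-p\log M,\qquad \bar g_{12}=p\log M-(1-1/M)\Gamma_2/n_2 .
\]
The vector $u/\Gamma_1$ is almost surely nonzero and depends only on the direction of $(\xi_i)_{i\in G_1}$. Hence $\Gamma_1$, $\Gamma_2$, $u/\Gamma_1$ and $d_{12}$ are independent. Each $\Gamma_a$ is chi-square, with a positive continuous density on $(0,\infty)$. So with probability at least $c\varepsilon^2$,
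\[
0\le\bar g_{21}\le\varepsilon^2,\qquad\bar g_{12}\ge0,\qquad\|u\|\ge c,\qquad\|d_{12}-(\mu_1-\mu_2)\|\le1 .
\]
On this event $\Gamma_1,\Gamma_2\le C$, so by \eqref{eq:T} the entries of $T_1$ are at most $C\delta^2$.

Consider a feasible point with $Z_1+Z_2=Z^*$. Each $Z_k$ is block diagonal and satisfies $0\preceq Z_k\preceq Z^*$, so it is a nonnegative combination of $Z_1^*$ and $Z_2^*$. As $\langle T_k,Z_a^*\rangle=2n_a\bar g_{ka}\ge0$, such a point has $\Phi\ge0$. On the other hand, let $w_\pm=\one_{G_1}/\sqrt{n_1}\pm\varepsilon u/\|u\|$ and
\[
Z_1=\frac{\frac12w_+w_+^\top+\varepsilon^2\one\one^\top/n}{1+\varepsilon^2},\qquad
Z_2=\frac{\frac12w_-w_-^\top+Z_2^*}{1+\varepsilon^2}.
\]
This pair is feasible when $\varepsilon\le n_1^{-1/2}$. By \eqref{eq:T} it satisfies
\[
(1+\varepsilon^2)\Phi\le n_1\bar g_{21}-\varepsilon\sqrt{n_1}\,\|u\|+C\varepsilon^2\delta^2<0
\]
for large $\delta$. Exact recovery therefore fails with probability at least $c\delta^{-6}$, which exceeds $8C_7n^{-\delta}$ for large $\delta$. \qed

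\end{document}
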